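# The Smoothing Constant of a Convex Cone and an Extremal Property of the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for cone complementarity problems replace the Euclidean projection onto a closed convex cone $\mathcal K$ by a differentiable mapping. The uniform error of this mapping times the Lipschitz constant of its Jacobian is invariant under rescaling. We ask for the least possible value $\sigma(\mathcal K)$ of this product. We show that $\sigma^2$ is additive over Cartesian products, and that $\sigma(\mathcal K)=\sqrt r/16$ for every symmetric cone of rank $r$. Among self-dual cones in $\Re^n$, $n\ge2$, the second-order cone is the only minimizer of $\sigma$, up to rotation. Its constant does not depend on the dimension, but this property is fragile. For the cone of the $\ell_p$-norm on $\Re^n$, $\sigma$ has exact order $1+(1-2/p)^2\sqrt n$, uniformly in $n\ge2$ and $1\le p\le\infty$. For norms invariant under signed permutations, $\sigma$ can stay bounded only if the norms are uniformly equivalent to multiples of the Euclidean norm.

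**Key words.** second-order cone, complementarity problem, smoothing function, symmetric cone, $p$-order cone

**AMS subject classifications.** 90C33, 65K05, 41A44

## 1 Introduction

Let $\mathcal K\subseteq\Re^n$ be a closed convex cone with dual cone $\mathcal K^*$, and let $P_{\mathcal K}$ be the Euclidean projection onto it. The complementarity problem

$$x\in\mathcal K,\quad y\in\mathcal K^*,\quad x^Ty=0,\quad y=f(x)$$

is equivalent to the system $x=P_{\mathcal K}(x-y)$, $y=f(x)$. For the second-order cone

$$\mathcal K^n:=\{(z_1,z_2)\in\Re\times\Re^{n-1}\mid \|z_2\|\le z_1\},$$

Hayashi, Yamashita and Fukushima [8] solve this system by applying Newton's method to

$$H_{\mu,\varepsilon}(x,y):=\begin{pmatrix}x-F_\mu(x-y)\\ f(x)+\varepsilon x-y\end{pmatrix},\qquad F_\mu(z):=\mu F(z/\mu),\tag{1.1}$$

while $(\mu,\varepsilon)\to(0,0)$. Here $F$ is a differentiable approximation of $P_{\mathcal K}$, and $\|\cdot\|$ stands for the Euclidean norm or the induced operator norm.

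Two numbers describe the quality of a continuously differentiable $F:\Re^n\to\Re^n$:

$$\delta(F):=\sup_z\|F(z)-P_{\mathcal K}(z)\|,\qquad L(F):=\sup_{z\ne z'}\frac{\|DF(z)-DF(z')\|}{\|z-z'\|}.$$

Since $\delta(F_\mu)=\mu\delta(F)$ and $L(F_\mu)=L(F)/\mu$, no choice of $\mu$ changes their product. The product also arises in Kantorovich's test for Newton's method, because halving $\mu$ in (1.1) creates a residual of size $O(\mu\delta(F))$, which the test multiplies by the Lipschitz constant of the Jacobian. We therefore define the *smoothing constant*

$$\sigma(\mathcal K):=\inf\{\delta(F)\mid L(F)\le1\}.\tag{1.2}$$

By rescaling, $\sigma(\mathcal K)$ is the infimum of $\delta(F)L(F)$ over all $F$ for which both factors are finite. We impose no spectral, monotone or gradient structure on $F$.

In [8] the analysis is written for a single cone $\mathcal K^n$, the error estimate (3.6) has an unspecified constant, and the iteration counts in Table 1 hardly grow with $n$. This suggests a question: how well can a cone be smoothed, and is the second-order cone exceptional in this respect? We give four answers.

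1. For all closed convex cones, $\sigma(\mathcal K_1\times\mathcal K_2)^2=\sigma(\mathcal K_1)^2+\sigma(\mathcal K_2)^2$. For a symmetric cone of rank $r$, $\sigma=\sqrt r/16$ (Theorems 2.1 and 3.1).
2. Every self-dual cone in $\Re^n$, $n\ge2$, has $\sigma\ge\sqrt2/16$, and equality holds only for rotations of $\mathcal K^n$. This statement is stable, uniformly in $n$ (Theorem 3.2).
3. For the $p$-order cone in $\Re^{n+1}$, $\sigma$ lies between two absolute multiples of $1+(1-2/p)^2\sqrt n$. It stays bounded as $n\to\infty$ exactly when $|p-2|=O(n^{-1/4})$ (Theorem 4.1).
4. If a norm is invariant under signed permutations, then the ratio of its largest and smallest values on the unit sphere is at most an absolute multiple of the smoothing constant of its cone (Theorem 4.2).

The smoothing functions used in [8] are those of Chen and Mangasarian [5], carried over to $\mathcal K^n$ with error estimates by Fukushima, Luo and Tseng [7]. For scalar convex functions, the trade-off between error and smoothness was formalized by Beck and Teboulle [1]. The closest work to ours is that of Samakhoana and Grimmer [12], who determine the optimal convex smoothings of sublinear functions, and of cones regarded as sets in the Hausdorff distance. Their theory gives the constant $1/16$ and the optimal function (3.4) below for $\max\{0,\alpha\}$, which is the case $\mathcal K=\Re_+$. We know of no earlier determination of (1.2) for a higher-dimensional proper cone.

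Related phenomena are known in two other settings. Scalar Lipschitz functions can be smoothed with dimension-free constants by the method of Lasry and Lions [10], whereas Nemirovskii and Semenov [11] found an obstruction to higher smoothness in Hilbert space. Averaging over signs and permutations, which we use, is a familiar device in that subject [2]. For interior-point methods, Bubeck, Cohen, Lee and Li [4] proved that sign-symmetric self-concordant barriers for the $\ell_p$-ball need a parameter nearly linear in $n$ when $p>2$ is fixed. Their bound concerns barriers and does not apply to general $F$.

Section 2 collects general properties of $\sigma$. Section 3 treats self-dual cones, Section 4 treats norm cones, and Section 5 contains some closing comments.

## 2 Preliminaries

### 2.1 Basic properties

By Moreau's decomposition,

$$x\in\mathcal K,\ y\in\mathcal K^*,\ x^Ty=0\iff P_{\mathcal K}(x-y)=x.\tag{2.1}$$

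We will also use Taylor's inequality

$$\|F(z+h)-F(z)-DF(z)h\|\le\tfrac12L(F)\|h\|^2\tag{2.2}$$

and the following two facts.

**(F1)** If $F$ is twice continuously differentiable, then $L(F)=\sup\{\|D^2F(z)[h,h]\|\mid z\in\Re^n,\ \|h\|=1\}$. Indeed, $v^TD^2F(z)$ is a symmetric bilinear form for each $v$, so its norm is attained on the diagonal.

**(F2)** Suppose that $L(F_k)\le\ell$ for all $k$, and that $\{F_k\}$ is bounded at $n+1$ affinely independent points. Then a subsequence converges locally uniformly to some $F$ with $L(F)\le\ell$. This follows from (2.2) and the Arzelà–Ascoli theorem.

Both facts also hold on open balls.

**Proposition 2.1** *For every closed convex cone $\mathcal K\subseteq\Re^n$, the infimum in (1.2) is attained, and*

$$\sigma(\mathcal K)=\sigma(\mathcal K^*)\le\sqrt{n/(8\pi)}.$$

**Proof.** Since $P_{\mathcal K}$ is firmly nonexpansive, $R(z):=P_{\mathcal K}(z)-z/2$ is $\frac12$-Lipschitz. Let $\xi$ be a standard Gaussian vector and put $F(z):=z/2+\mathbb E\,R(z+\xi)$. Then $\delta(F)\le\sqrt n/2$. The formula

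$$DF(z)h=h/2+\mathbb E[(\xi^Th)R(z+\xi)]$$

gives $L(F)\le\frac12\sqrt{2/\pi}$, which proves the upper bound. Attainment follows from (F2). Finally, (2.1) yields $P_{\mathcal K^*}(z)=z+P_{\mathcal K}(-z)$. Thus $z+F(-z)$ approximates $P_{\mathcal K^*}$ with the same constants with which $F$ approximates $P_{\mathcal K}$. ∎

### 2.2 Cartesian products

To handle products, we first replace the uniform error by a mean square error.

**Lemma 2.1** *If $0\le s<\sigma(\mathcal K)$, then there is a finitely supported probability measure $\pi$ such that $\int\|F-P_{\mathcal K}\|^2d\pi\ge s^2$ whenever $L(F)\le1$.*

**Proof.** There is a finite set $Z$ on which no $F$ with $L(F)\le1$ has error at most $s$. Otherwise, applying (F2) along increasing finite sets with dense union would give $\sigma(\mathcal K)\le s$.

The finitely many convex functions $F\mapsto\|F(z)-P_{\mathcal K}(z)\|^2-s^2$, $z\in Z$, are therefore never all negative on the convex set $\{F\mid L(F)\le1\}$. By the separation theorem in $\Re^Z$, some convex combination of them is nonnegative on that set. Its coefficients define $\pi$. ∎

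**Theorem 2.1** *For closed convex cones $\mathcal K_1$ and $\mathcal K_2$,*

$$\sigma(\mathcal K_1\times\mathcal K_2)^2=\sigma(\mathcal K_1)^2+\sigma(\mathcal K_2)^2.$$

**Proof.** Smoothing each factor separately gives a block-diagonal Jacobian and proves "$\le$".

Conversely, let $F=(F^1,F^2)$ satisfy $L(F)\le1$. Then $L(F^1(\cdot,z^2))\le1$ and $L(F^2(z^1,\cdot))\le1$ for all $z^1,z^2$. Take $s_i<\sigma(\mathcal K_i)$ and $\pi_i$ as in Lemma 2.1. If $\sigma(\mathcal K_i)=0$, take $s_i=0$ and any point mass instead. Integrating the squared error against $\pi_1\otimes\pi_2$ gives $\delta(F)^2\ge s_1^2+s_2^2$. Now let $s_i\to\sigma(\mathcal K_i)$. ∎

## 3 Self-dual cones

Throughout this section, self-duality means $\mathcal K=\mathcal K^*$ for the given inner product. A symmetric cone is a homogeneous self-dual cone.

### 3.1 A lower bound

The next lemma bounds the error from below and also locates $F(0)$ when the bound is almost attained.

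**Lemma 3.1** *Let $\mathcal K$ be any closed convex cone, and let $u^1,\dots,u^k\in\mathcal K\cap\mathcal K^*$ be orthonormal. If $L(F)\le1$, then*

$$\delta(F)^2\ge\frac{k}{256}+2^{-k}\Big\|F(0)-\frac1{16}\sum_{i=1}^ku^i\Big\|^2.\tag{3.1}$$

**Proof.** Let $a_1,\dots,a_k$ be independent random variables taking the values $-\frac12,0,\frac12$ with probabilities $\frac14,\frac12,\frac14$. Put $\epsilon_i:=1$ if $a_i=0$, and $\epsilon_i:=-1$ otherwise. Define

$$z:=\sum_ia_iu^i,\qquad w:=\sum_i\epsilon_iu^i,\qquad d:=F(z)-P_{\mathcal K}(z).$$

By (2.1), $P_{\mathcal K}(z)=\sum_i\max\{0,a_i\}u^i$.

Fix all $a_j$ with $j\ne i$, and take second differences over the three values of $a_i$. The second difference of $(u^i)^TP_{\mathcal K}(z)$ equals $\frac12$, and that of $(u^i)^TF(z)$ is at most $\frac14$ by (2.2). Hence

$$\mathbb E[\epsilon_i(u^i)^Td]\ge\tfrac14\left(\tfrac12-\tfrac14\right)=\tfrac1{16}.$$

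Thus $\mathbb E[w^Td]\ge k/16$. Since $\|w\|^2=k$, it follows that

$$\mathbb E\|d-w/16\|^2\le\delta(F)^2-k/256.$$

Keeping only the event $z=0$, which has probability $2^{-k}$, gives (3.1). ∎

### 3.2 Symmetric cones

Consider a Euclidean Jordan algebra of rank $r$ with unit $e$, inner product $\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. We recall some facts from [6, Chapters II–IV]. Each $z$ has a spectral factorization $z=\sum_{i=1}^r\lambda_ic_i$, where the $c_i\in\mathcal K$ are orthonormal and sum to $e$. The quadratic representation $Q_a$ satisfies

$$Q_a\mathcal K\subseteq\mathcal K,\qquad Q_ae=a^2,\qquad Q_{Q_ab}=Q_aQ_bQ_a,\qquad (Q_ab)^{-1}=Q_{a^{-1}}b^{-1},$$

the last for invertible $a,b$. If $a=\sum_ia_ic_i$, then $Q_a=\sum_{i\le j}a_ia_j\Pi_{ij}$, where the $\Pi_{ij}$ are the orthogonal projections of the Peirce decomposition.

For $g:\Re\to\Re$, define the spectral mapping $G(z):=\sum_ig(\lambda_i)c_i$. The choice $g(\alpha)=\max\{0,\alpha\}$ gives $P_{\mathcal K}$.

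**Lemma 3.2** *If $g$ is differentiable and $g'$ has least Lipschitz constant $\ell<\infty$, then*

$$\delta(G)=\sqrt r\,\sup_\alpha|g(\alpha)-\max\{0,\alpha\}|,\qquad L(G)=\ell.\tag{3.2}$$

**Proof.** Restricting $G$ to multiples of $e$ gives "$\ge$" in both formulas. Orthonormality of the $c_i$ gives "$\le$" in the first. It remains to prove $L(G)\le\ell$.

For polynomial $g$, we use the Jordan form of the Daleckii–Krein formula (see [3] for matrices):

$$\tfrac12D^2G(z)[h,h]=\sum_{k=1}^r\sum_{i\le j}g[\lambda_i,\lambda_k,\lambda_j]\,\Pi_{ij}Q_hc_k,\tag{3.3}$$

where $g[\cdot,\cdot,\cdot]$ is the second divided difference. To verify it, first take $g(\alpha)=1/(t+\alpha)$ with $t$ large. Put $u:=(te+z)^{-1}$, $w:=u^{1/2}$ and $b:=Q_wh$. Then

$$(te+z+sh)^{-1}=Q_w(e+sb)^{-1},$$

and the coefficient of $s^2$ is $Q_wb^2=Q_wQ_wQ_hQ_we=Q_uQ_hu$. This is (3.3), because here $g[\lambda_i,\lambda_k,\lambda_j]=g(\lambda_i)g(\lambda_k)g(\lambda_j)$. Comparing coefficients of powers of $1/t$ proves (3.3) for all polynomials.

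Suppose that $\|z\|<\rho$ and that the polynomial $g$ satisfies $|g''|\le\ell$ on $[-\rho,\rho]$. The divided differences in (3.3) are then bounded by $\ell/2$ in absolute value. Moreover, $Q_hc_k\in\mathcal K$ implies $\|Q_hc_k\|\le\operatorname{tr}(Q_hc_k)$. Therefore

$$\|D^2G(z)[h,h]\|\le\ell\sum_k\|Q_hc_k\|\le\ell\operatorname{tr}(Q_he)=\ell\|h\|^2.$$

A general $g$ is the uniform limit on $[-\rho,\rho]$ of its Bernstein polynomials, whose second derivatives are bounded by $\ell$ there. Since $\rho$ is arbitrary, (F1) and (F2) finish the proof. ∎

**Theorem 3.1** *If $\mathcal K$ is a symmetric cone of rank $r$, then $\sigma(\mathcal K)=\sqrt r/16$. In particular,*

$$\sigma(\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m})=\frac{\sqrt{2m}}{16}\qquad(n_1,\dots,n_m\ge2).$$

**Proof.** A symmetric cone is an orthogonal product of irreducible ones. Each factor is the cone of squares of a simple Euclidean Jordan algebra, whose inner product is a multiple of the trace form [6, Chapter III]. Multiplying the norm by $c>0$ multiplies $\delta$ by $c$ and divides $L$ by $c$. By Theorem 2.1, we may therefore work in the setting of Lemma 3.2.

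Lemma 3.1, applied to $c_1,\dots,c_r$, gives $\sigma(\mathcal K)\ge\sqrt r/16$. By (3.2), this value is attained by the spectral mapping of

$$g_*(\alpha):=\max\{0,\alpha\}+\tfrac12\max\{0,\tfrac12-|\alpha|\}^2-\tfrac1{16},\tag{3.4}$$

which has a $1$-Lipschitz derivative and uniform error $1/16$. ∎

**Remark 3.1** For the two functions $(\alpha+\sqrt{\alpha^2+4})/2$ and $\ln(1+e^\alpha)$ considered in [8], formula (3.2) gives $\delta L=\sqrt r/4$ and $\delta L=(\ln2)\sqrt r/4$. They are within factors $4$ and $4\ln2$ of the best possible smoothing, spectral or not.

### 3.3 Extremality of the second-order cone

For $b\ne0$ and $0<\omega<\pi/2$, let $\mathcal C(b,\omega)$ be the circular cone with axis $b$ and half-angle $\omega$. Its dual is $\mathcal C(b,\pi/2-\omega)$. The cones $\mathcal C(b,\pi/4)$ are the rotations of $\mathcal K^n$.

**Theorem 3.2** *Let $\mathcal K\subseteq\Re^n$, $n\ge2$, be self-dual.*

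(a) *We have $\sigma(\mathcal K)\ge\sqrt2/16$, with equality if and only if $\mathcal K$ is a rotation of $\mathcal K^n$.*

(b) *If $\sigma(\mathcal K)<3/32$, then there is $b\neq0$ such that*

$$\mathcal C(b,\tfrac\pi4-\phi)\subseteq\mathcal K\subseteq\mathcal C(b,\tfrac\pi4+\phi),\qquad \phi:=\arcsin\Big(2\sqrt{128\,\sigma(\mathcal K)^2-1}\Big).$$

**Proof.** Let $F$ attain (1.2), and put $b:=8\sqrt2\,F(0)$. Let $u$ be any unit vector on the boundary of $\mathcal K$. A supporting hyperplane at $u$ provides a unit vector $v\in\mathcal K^*=\mathcal K$ orthogonal to $u$. Applied to $u$ and $v$, inequality (3.1) becomes

$$\Big\|b-\frac{u+v}{\sqrt2}\Big\|^2\le4\big(128\,\sigma(\mathcal K)^2-1\big).\tag{3.5}$$

This proves the inequality in (a).

If $\sigma(\mathcal K)<3/32$, then $\phi<\pi/4$. By (3.5), $b$ is nonzero and makes an angle at most $\phi$ with $u+v$. Hence $u\in\mathcal C(b,\pi/4+\phi)$. The vector $b$ does not depend on $u$, and a pointed closed convex cone of dimension at least two is the convex hull of its boundary. This proves the second inclusion in (b), and the first follows by taking duals.

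Equality in (a) gives $\phi=0$, so that $\mathcal K=\mathcal C(b,\pi/4)$. The converse is contained in Theorem 3.1. ∎

## 4 Norm cones

We call a norm $N$ on $\Re^n$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its cone is

$$\mathcal K_N:=\{(t,x)\in\Re\times\Re^n\mid N(x)\le t\}.$$

For $N=\|\cdot\|_p$ we write $\mathcal K_p^{n+1}$ and put $\theta:=|1-2/p|$. The dual cone is $\mathcal K_q^{n+1}$ with $1/p+1/q=1$, and it has the same $\theta$. Since $(1,0)\in\mathcal K_N\cap\mathcal K_N^*$, Lemma 3.1 gives

$$\sigma(\mathcal K_N)\ge1/16.\tag{4.1}$$

### 4.1 An angle estimate

A subgradient $y\in\partial N(x)$ satisfies $y^Tx=N(x)$ and $y^Tx'\le N(x')$ for all $x'$. If $N$ is symmetric, changing one sign in $x$ shows that $x_iy_i\ge0$ for every $i$. For the Euclidean norm, $y$ is parallel to $x$ when $x\ne0$. The next lemma shows that a deviation from parallelism obstructs smoothing when it is repeated in many coordinates.

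**Lemma 4.1** *Let $N$ be symmetric and $y\in\partial N(x)$. Suppose that on each of $m$ disjoint ordered pairs of coordinates, $x$ equals $\xi\in\Re^2\setminus\{0\}$ and $y$ equals $\eta\in\Re^2\setminus\{0\}$. If $\psi$ is the angle between $\xi$ and $\eta$, then*

$$\sigma(\mathcal K_N)\ge\frac{\sqrt m}{8}\tan^2\frac\psi2.$$

**Proof.** We have $\psi\le\pi/2$, and we may assume $\omega:=\tan(\psi/2)>0$. Choose $\alpha,\beta>0$ so that $\alpha\|\xi\|=\beta\|\eta\|$ and $\zeta:=\alpha\xi+\beta\eta$ has norm $\omega/2$. Put

$$z:=\alpha(N(x),x)+\beta(-1,y).$$

By (2.1), $P_{\mathcal K_N}(z)=\alpha(N(x),x)$. With $R:=P_{\mathcal K_N}-\frac12I$, the vector $R(z)$ equals $(\alpha\xi-\beta\eta)/2$ on each pair. This vector is orthogonal to $\zeta$ and has norm $\omega\|\zeta\|/2=\omega^2/4$. Let $v$ be its unit direction.

Let $U_1,\dots,U_m$ be independent and uniformly distributed over the eight signed permutation matrices of order two. Let $U$ act as $U_j$ on the $j$th pair and as the identity elsewhere. Let $w$ equal $U_jv$ on the $j$th pair and zero elsewhere. Since $U$ is orthogonal and preserves $\mathcal K_N$, we have $R(Uz)=UR(z)$, and so

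$$w^TR(Uz)=m\omega^2/4.\tag{4.2}$$

Now let $L(F)\le1$ and $\tilde F:=F-\frac12I$. Fix all $U_i$ with $i\ne j$, and regard the $j$th pair of $\tilde F$ as a function $\varphi:\Re^2\to\Re^2$ of the $j$th pair of its argument. For every $2\times2$ matrix $A$,

$$\mathbb E\,U_j=0,\qquad \mathbb E\,U_j^TAU_j=\tfrac12(\operatorname{tr}A)I.$$

Because $v^T\zeta=0$, the first-order Taylor polynomial of $\varphi$ at $0$ contributes nothing to $\mathbb E[(U_jv)^T\varphi(U_j\zeta)]$. By (2.2), this expectation is at most $\|\zeta\|^2/2=\omega^2/8$. Summing over $j$ and using (4.2), we obtain

$$\sqrt m\,\delta(F)\ge\mathbb E\big[w^T(R-\tilde F)(Uz)\big]\ge m\omega^2/8.\qquad∎$$

### 4.2 A smoothing function for the $p$-order cone

In this subsection we assume $2<p<8/3$ and put

$$\kappa:=p-2\le3\theta,\qquad\Lambda:=n^{\theta/2}.$$

Then $\kappa<1$, $\|x\|\le\Lambda\|x\|_p$ and $\|y\|\le\|y\|_q$ on $\Re^n$. We will express the projection as a coordinatewise mapping that depends on one scalar function, and then smooth these two ingredients separately. Modifying a power function near zero, as we do for the coordinatewise part, is also the idea behind the homotopy in [4].

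For $t\in\Re$, let $W(t)\in(0,1)$ solve $W+e^tW^{p-1}=1$. With $V:=1-W$, differentiation gives

$$W'=-\frac{WV}{1+\kappa V},\qquad W''=\frac{1-2V-\kappa V^2}{(1+\kappa V)^2}\,W'.$$

Hence

$$|W''|\le|W'|\le W(1-W)\le\tfrac14.\tag{4.3}$$

For $\ell\ge0$, $\bar z=(z_1,\dots,z_n)$ and $v\in\Re$, let $X_\ell(\bar z,v)\in\Re^n$ have the components

$$z_i\,W\Big(v+\kappa\ln\sqrt{z_i^2+\ell^2}\Big),$$

understood as zero when $z_i=0$.

**Lemma 4.2** *Let $z=(z_0,\bar z)$ and $P_{\mathcal K_p^{n+1}}(z)=(a,x)$. For $\tau>0$, put*

$$\alpha:=a+\tau,\qquad\beta:=\alpha-z_0,\qquad\gamma:=\min\{\alpha,\beta\},\qquad v:=\ln\beta-(p-1)\ln\alpha.$$

*Then $\gamma\ge\tau$, and*

$$\|\partial_vX_0(\bar z,v)\|\le\Lambda\gamma,\qquad\|X_0(\bar z,v)-x\|\le3\Lambda\tau.$$

**Proof.** Put $b:=a-z_0$ and $y:=\bar z-x$. By (2.1), $\|x\|_p\le a$, $\|y\|_q\le b$ and $x^Ty=ab$. In particular, $\gamma\ge\tau$.

Let $\xi_i(\tau)$ solve $\alpha\xi_i+\beta|\xi_i|^\kappa\xi_i=z_i$. By the definition of $W$, we have $x(\tau):=X_0(\bar z,v)=\alpha\xi(\tau)$. We claim that $\|\xi(\tau)\|_p\le1$.

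- If $a,b>0$, equality in Hölder's inequality gives $x=a\xi(0)$ and $\|\xi(0)\|_p=1$. Each $|\xi_i(\tau)|$ is nonincreasing in $\tau$.
- If $b=0$, then $\|\bar z\|_p\le a$ and $|\xi_i|\le|z_i|/\alpha$.
- If $a=0$, then $\|\bar z\|_q\le b$ and $|\xi_i|^{p-1}\le|z_i|/\beta$.

The claim follows in each case. Consequently,

$$\|x(\tau)\|\le\Lambda\alpha,\qquad\|\bar z-x(\tau)\|\le\beta.\tag{4.4}$$

By (4.3), the $i$th component of $\partial_vX_0$ has absolute value at most $\min\{|x_i(\tau)|,|z_i-x_i(\tau)|\}$. Together with (4.4), this proves the first estimate.

Since $|dv/d\tau|\le3/\gamma$, we get $\|x'(\tau)\|\le3\Lambda$. Moreover, $x(\tau)\to x$ as $\tau\downarrow0$. This holds by continuity if $a,b>0$, and by (4.4) otherwise. Integration gives the second estimate. ∎

The scalar ingredient is handled by the Lasry–Lions construction [10]. We include the short argument to record its constants.

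**Lemma 4.3** *For every $1$-Lipschitz function $a$ on a Euclidean space, there is a smooth function $\alpha$ with $1\le\alpha-a\le5$, $\|\nabla\alpha\|\le1$ and $\|\nabla^2\alpha\|\le1$.*

**Proof.** Put

$$a_1(u):=\inf_w\{a(w)+\tfrac14\|u-w\|^2\},\qquad a_2(z):=\sup_u\{a_1(u)-\tfrac12\|z-u\|^2\}.$$

Both functions are $1$-Lipschitz, and $a-1\le a_2\le a+\frac12$. The function $a_2+\frac12\|\cdot\|^2$ is a supremum of affine functions and hence convex. Likewise, $a_1-\frac14\|\cdot\|^2$ is concave. Therefore

$$a_2(z)-\tfrac12\|z\|^2=\sup_u\big\{a_1(u)-\tfrac14\|u\|^2-\|z-u/2\|^2\big\}$$

is concave, being a partial supremum of a jointly concave function. To obtain $\alpha$, convolve $a_2+3$ with a smooth probability density supported in the unit ball. ∎

**Proposition 4.1** *If $2<p<8/3$, then $\sigma(\mathcal K_p^{n+1})\le21\,(55\,n^\theta+9\,\theta^2\sqrt n)$.*

**Proof.** The first component $a(z)$ of the projection is $1$-Lipschitz. Take $\alpha(z)$ from Lemma 4.3, and define $\beta,\gamma,v$ as in Lemma 4.2 with $\tau=\alpha(z)-a(z)\in[1,5]$. Then $v$ is smooth. Since $\gamma\ge1$, $\|\nabla\beta\|\le2$ and $\nabla^2\beta=\nabla^2\alpha$, we have

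$$\|\nabla v\|\le4/\gamma,\qquad\|\nabla^2v\|\le9/\gamma.\tag{4.5}$$

Set

$$\ell:=\frac{\Lambda}{\kappa\sqrt n},\qquad F(z):=\big(\alpha(z),\,X_\ell(\bar z,v(z))\big).$$

First we estimate the error. For $s\ne0$, we have $0\le|s|\ln(\sqrt{s^2+\ell^2}/|s|)\le\ell$. By (4.3), both $\|X_\ell-X_0\|$ and $\|\partial_vX_\ell-\partial_vX_0\|$ are thus at most $\kappa\ell\sqrt n=\Lambda$. Lemma 4.2 now gives

$$\delta(F)\le5+\Lambda+15\Lambda\le21\Lambda.$$

Together with (4.3), it also gives, at the point $(\bar z,v(z))$,

$$\|\partial_v^2X_\ell\|\le\|\partial_vX_\ell\|\le2\Lambda\gamma.\tag{4.6}$$

Next we estimate the second derivative. The components of $X_\ell$ are $\varphi(z_i,v)$, where

$$\varphi(s,v):=sW(v+\kappa\chi(s)),\qquad\chi(s):=\ln\sqrt{s^2+\ell^2}.$$

We have $|s\chi'|\le1$, $|\chi'|\le1/(2\ell)$ and $|s\chi''|\le1/(2\ell)$. Hence

$$|\varphi_{sv}|=|W'+\kappa s\chi'W''|\le\tfrac12,$$

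$$|\varphi_{ss}|=|\kappa(2\chi'+s\chi'')W'+\kappa^2s(\chi')^2W''|\le\kappa/\ell.$$

For a unit vector $h$, the chain rule with (4.5) and (4.6) yields

$$\|D^2F(z)[h,h]\|\le1+\frac\kappa\ell+\frac4\gamma+2\Lambda\gamma\Big(\frac{16}{\gamma^2}+\frac9\gamma\Big)\le55\Lambda+\frac{\kappa^2\sqrt n}{\Lambda}.$$

By (F1), this bounds $L(F)$. Multiplying by the bound on $\delta(F)$ proves the assertion. ∎

### 4.3 The exact order for $p$-order cones

The preceding two subsections give matching bounds.

**Theorem 4.1** *There is an absolute constant $C$ such that, for all $n\ge2$ and $1\le p\le\infty$,*

$$\max\Big\{\frac1{16},\ \frac{(1-2/p)^2\sqrt n}{500}\Big\}\le\sigma(\mathcal K_p^{n+1})\le C\big(1+(1-2/p)^2\sqrt n\big).$$

**Proof.** By Proposition 2.1 and Theorem 3.1, we may assume $p>2$.

For the lower bound, let $x$ consist of $m:=\lfloor n/2\rfloor\ge n/3$ pairs $(1,\frac12)$, followed by a zero if $n$ is odd. There is a subgradient of $\|\cdot\|_p$ at $x$ whose pairs all equal one positive multiple of $(1,2^{1-p})$, with the convention $2^{-\infty}=0$. The angle in Lemma 4.1 satisfies

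$$\frac12\ge\tan\psi=\frac{\frac12-2^{1-p}}{1+2^{-p}}\ge\frac25(1-2^{2-p})\ge\frac25\theta,$$

where the last step uses $2^{2-p}\le2/p$. Thus $\tan(\psi/2)=\tan\psi/(1+\sec\psi)\ge\theta/6$. Lemma 4.1 gives

$$\sigma(\mathcal K_p^{n+1})\ge\frac{\theta^2\sqrt n}{288\sqrt3}\ge\frac{\theta^2\sqrt n}{500}.$$

The other lower bound is (4.1).

For the upper bound, Proposition 2.1 suffices when $\theta\ge1/4$. When $\theta<1/4$, we have $p<8/3$, so by Proposition 4.1 it remains to bound $n^\theta$. If $\theta\ln n\le1$, then $n^\theta\le3$. Otherwise,

$$n^\theta\le\theta^2(\ln n)^2n^{1/4},$$

which is at most an absolute multiple of $\theta^2\sqrt n$. ∎

### 4.4 General symmetric norms

Define the distortion of $N$ by

$$d(N):=\max_{\|x\|=1}N(x)\Big/\min_{\|x\|=1}N(x).$$

By John's theorem [9], an origin-symmetric convex body in $\Re^k$ lies between its unique inscribed ellipsoid of maximal volume and $\sqrt k$ times that ellipsoid. For the unit ball of a symmetric norm, this ellipsoid is a Euclidean ball. Hence every symmetric norm on $\Re^k$ has distortion at most $\sqrt k$. The next theorem replaces $\sqrt k$ by the smoothing constant.

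**Theorem 4.2** *There is an absolute constant $C$ such that $d(N)\le C\sigma(\mathcal K_N)$ for every $n$ and every symmetric norm $N$ on $\Re^n$.*

**Proof.** Put $k:=\lceil(32\sigma(\mathcal K_N))^2\rceil$. By (4.1), it suffices to prove $d(N)=O(\sqrt k)$, so we may assume $n>k$. Whenever Lemma 4.1 applies with $m\ge k$, it gives $\tan^2(\psi/2)\le\frac14\sqrt{k/m}$, and therefore

$$\tan\psi\le\tfrac43(k/m)^{1/4}.\tag{4.7}$$

First we show that equalizing two long constant blocks changes $N$ only slightly. Let $x(\phi)$, $0\le\phi\le\pi/2$, take the values $\rho\cos\phi$ and $\rho\sin\phi$ on two disjoint index sets of size $m\ge k$. Here $\rho>0$ and the other coordinates are fixed. The function $h(\phi):=N(x(\phi))$ is Lipschitz. At an interior point of differentiability, $h'=y^Tx'(\phi)$ for every $y\in\partial N(x(\phi))$.

By averaging over permutations, we can choose $y$ constant on each of the two sets. Let $\xi,\eta\in\Re^2$ be the resulting pairs of values of $x(\phi)$ and $y$. If $\eta=0$, then $h'=0$. Otherwise,

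$$|h'|=m\,\xi^T\eta\,\tan\psi\le h\tan\psi,$$

because the products $x_iy_i$ are nonnegative and sum to $h$. By (4.7), moving $\phi$ to $\pi/4$ changes $\ln N$ by at most $\frac\pi3(k/m)^{1/4}$. It does not change the Euclidean norm.

Next we iterate this operation. Choose $J\ge0$ with $n':=2^Jk\le n<2n'$, and put

$$I_0:=\{1,\dots,k\},\qquad I_j:=\{2^{j-1}k+1,\dots,2^jk\}\quad(1\le j\le J).$$

Call a vector $s\ge0$ a *step vector* if it is constant on each $I_j$ and vanishes after coordinate $n'$. Equalize $I_0$ with $I_1$, then their union with $I_2$, and so on. This turns every unit step vector into the same vector, and changes $\ln N$ by at most

$$\frac\pi3\sum_{j\ge0}2^{-j/4}<7.$$

Let $a$ and $b$ be the minimum and maximum of $N$ over unit vectors supported on $I_0$, so that $b\le\sqrt k\,a$. One of these vectors is a step vector. With $B:=\exp(14)$, every step vector thus satisfies

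$$B^{-1}a\|s\|\le N(s)\le Bb\|s\|.\tag{4.8}$$

Finally, consider an arbitrary $x$. By symmetry, we may take it nonnegative and nonincreasing. A symmetric norm is monotone in the absolute values of the coordinates. Deleting the coordinates after $n'$ therefore changes $N(x)$ and $\|x\|$ by factors of at most two, so we may assume that these coordinates vanish.

Let $x^0$ be the restriction of $x$ to $I_0$, and put $t_j:=x_{2^jk}$. Let $s^-$ be the step vector equal to $t_j$ on $I_j$. Let $s^+$ be the step vector equal to $0$ on $I_0$ and to $t_{j-1}$ on $I_j$ for $j\ge1$. Then

$$s^-\le x\le x^0+s^+,\qquad\|s^+\|\le\sqrt2\,\|s^-\|.$$

Using (4.8), we obtain

$$N(x)\le N(x^0)+N(s^+)\le(1+\sqrt2B)\,b\,\|x\|,$$

$$\|x\|\le\|x^0\|+\sqrt2\,\|s^-\|\le(1+\sqrt2B)\,N(x)/a.$$

Hence $d(N)=O(b/a)=O(\sqrt k)$. ∎

The order in Theorem 4.2 is attained for $p=1$ and $p=\infty$, where $d=\sqrt n$. There is no converse inequality. For the $\ell_p$-norm with $\theta=1/\ln n$, the distortion $n^{\theta/2}$ is constant, while Theorem 4.1 shows that $\sigma$ has order $\sqrt n/(\ln n)^2$.

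## 5 Concluding Remarks

Theorem 3.1 quantifies the passage from one second-order cone to a product. The dimensions of the factors do not affect the smoothing constant, provided each is at least two. Their number $m$ multiplies it by exactly $\sqrt m$, even if the smoothing function is allowed to couple the blocks.

The optimal function $g_*$ lies outside the class used in [8], since it is shifted and its derivative takes the values $0$ and $1$. Regularization nevertheless keeps the Newton equation for (1.1) solvable when $f$ is differentiable and monotone. Indeed, on a product of second-order cones, $V:=DF_\mu(x-y)$ is symmetric with $O\preceq V\preceq I$, because its eigenvalues are divided differences of $g_*$. A kernel vector $(\xi,\eta)$ of $DH_{\mu,\varepsilon}$ satisfies $\xi=V(\xi-\eta)$ and $\eta=(Df(x)+\varepsilon I)\xi$. Thus

$$\varepsilon\|\xi\|^2\le\xi^T\eta=-(\xi-\eta)^TV(I-V)(\xi-\eta)\le0,$$

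and the kernel is trivial for $\varepsilon>0$.

Our lower bounds restrict the uniform constants available to an analysis of a smoothing method. They are not lower bounds on iteration counts. We also leave open which cones are hardest to smooth. Proposition 2.1 and Theorem 3.1 place the supremum of $\sigma$ over cones in $\Re^n$ between $\sqrt n/16$ and $\sqrt{n/(8\pi)}$, and we do not know whether the nonnegative orthant attains it.
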